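# A SHORT CONVERGENCE PROOF FOR A SUBGRADIENT EXTRAGRADIENT RULE WITH INCLUSION AND FIXED-POINT CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng, Petruşel, Qin and Yao proved the strong convergence of a line-search method in Hilbert space. Its limit solves a pseudomonotone variational inequality and a system of variational inclusions, and is a common fixed point of countably many pseudocontractions and of an asymptotically nonexpansive mapping $S$. We give a short, self-contained proof under the standing assumptions used in theirs. It follows one subsequence, along which the distance to the solution tends to its upper limit, and does not need their extra hypothesis $S^nx_n-S^{n+1}x_n\to0$. As in the original proof, the cost operator is pseudomonotone on the whole space and, as a map on that space, continuous at each feasible point. An example shows that the theorem fails if either property is required only of its restriction to the feasible set.

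**Key Words and Phrases:** Subgradient extragradient rule, pseudomonotone variational inequality, system of variational inclusions, asymptotically nonexpansive mapping, pseudocontraction.

**2020 Mathematics Subject Classification:** 47H09, 47H10, 47J20, 47J25.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$. The variational inequality for an operator $A$ asks for a point of
$$\mathrm{VI}(C,A)=\{z\in C:\langle Az,y-z\rangle\ge0\ \ \forall y\in C\}.$$
One often wants a solution that also lies in the fixed-point sets of other mappings. One such mapping will be an *asymptotically nonexpansive* $S:C\to C$, meaning that $\|S^nx-S^ny\|\le(1+\theta_n)\|x-y\|$ with $0\le\theta_n\to0$. Another comes from the system
$$0\in\mu_2(B_2u+F_2v)+v-u,\qquad 0\in\mu_1(B_1v+F_1u)+u-v,$$
where $F_1,F_2$ are maximal monotone. With $J^{F_i}_{\mu_i}=(I+\mu_iF_i)^{-1}$, eliminating $v$ turns the system into $u=Gu$, where
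$$G=J^{F_1}_{\mu_1}(I-\mu_1B_1)J^{F_2}_{\mu_2}(I-\mu_2B_2).\tag{1.1}$$

Ceng, Petruşel, Qin and Yao [2] combined the implicit scheme of Ceng and Wen [3] with the line search of Reich et al. [9]. Their main result [2, Theorem 3.1] is the strong convergence of the resulting method, Algorithm 3.1 below, provided that $S^nx_n-S^{n+1}x_n\to0$. Their proof, the only one we know, splits into two cases by means of Maingé's lemma [8]. Criteria such as those of Saejung and Yotkaew [10] and Sulaver [12, Lemma 2.2] shorten arguments of this kind by testing subsequences along which one step is almost stationary. However, passing from $S^n$ to $S$ in the manner of Schu [11] takes two consecutive steps.

We use a subsequence along which the distance to the solution tends to its upper limit. A step that ends at this level must, asymptotically, have started there and been stationary. The same then holds for the preceding step. This observation removes both the case distinction and the extra hypothesis on $S$.

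We also treat $G$ as one averaged mapping, and use Minty's lemma for $A$, for $G$ and for the pseudocontractions alike. We thus need none of the following ingredients of [2]: the recursion lemma for real sequences, the separate residual estimates for $B_1$ and $B_2$, the error bound for the cutting sets, the uniform convergence of the pseudocontractions, and the auxiliary resolvent of their limit.

## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence. A mapping $T$ is called

- *pseudomonotone* if $\langle Tx,y-x\rangle\ge0$ implies $\langle Ty,y-x\rangle\ge0$;
- a *pseudocontraction* if $I-T$ is monotone;
- *$\eta$-strongly monotone* if $\langle Tx-Ty,x-y\rangle\ge\eta\|x-y\|^2$;
- *$\alpha$-inverse-strongly monotone* if $\langle Tx-Ty,x-y\rangle\ge\alpha\|Tx-Ty\|^2$.

Here $x,y$ range over the domain of $T$, and $\eta,\alpha>0$. Besides the contraction principle and basic properties of weak convergence, the convergence proof uses only the following textbook facts [1].

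(a) A point $w\in C$ equals $P_Cu$ if and only if $\langle u-w,y-w\rangle\le0$ for all $y\in C$.

(b) Metric projections and resolvents of maximal monotone operators are defined on all of $H$ and satisfy, with $c=1$,
$$\|Tx-Ty\|^2+c\|(x-Tx)-(y-Ty)\|^2\le\|x-y\|^2.\tag{2.1}$$

(c) $\|su+(1-s)v\|^2=s\|u\|^2+(1-s)\|v\|^2-s(1-s)\|u-v\|^2$.

The first three lemmas are known, and we include their short proofs.

**Lemma 2.1** (Minty's lemma; see [4]). *If $T:C\to H$ is continuous and pseudomonotone, then*
$$\mathrm{VI}(C,T)=\{z\in C:\langle Ty,y-z\rangle\ge0\ \ \forall y\in C\},$$
*so this set is closed and convex. If $T=I-U$ for a continuous pseudocontraction $U:C\to C$, the set equals $\mathrm{Fix}(U)$.*

*Proof.* Pseudomonotonicity gives one inclusion. For the other, take $y=z+t(v-z)$ with $v\in C$, divide by $t$, and let $t\downarrow0$. For the last assertion, test $\langle z-Uz,y-z\rangle\ge0$ with $y=Uz$. □

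**Lemma 2.2** (see [5, 7]). *Let $S:C\to C$ be asymptotically nonexpansive. Then $\mathrm{Fix}(S)$ is closed and convex. If $v_n\in C$, $v_n\rightharpoonup z$ and $v_n-Sv_n\to0$, then $Sz=z$.*

*Proof.* Since $S$ is continuous, $\mathrm{Fix}(S)$ is closed, and $S^mz\to z$ implies $Sz=z$. If $z$ is the midpoint of two fixed points $p,q$, then (c) gives $\|S^mz-z\|^2\le\frac14[(1+\theta_m)^2-1]\|p-q\|^2\to0$. This proves convexity.

For the last assertion, put $r=\limsup_n\|v_n-z\|^2$. Since $S$ is Lipschitzian, $v_n-S^mv_n\to0$ for each fixed $m$. Hence
$$r+\|z-S^mz\|^2=\limsup_n\|v_n-S^mz\|^2=\limsup_n\|S^mv_n-S^mz\|^2\le(1+\theta_m)^2r,$$
and again $S^mz\to z$. □

**Lemma 2.3** (cf. [1] and [13, Lemma 2.2] for (i), and [15] for (ii)).

(i) *Let $F_1,F_2:C\to2^H$ be maximal monotone, and let $B_1,B_2:C\to H$ be $\alpha$- and $\beta$-inverse-strongly monotone. If $0<\mu_1<2\alpha$ and $0<\mu_2<2\beta$, then $G:C\to C$ satisfies (2.1) for some $c\in(0,1]$.*

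(ii) *Let $F:C\to H$ be $\eta$-strongly monotone and $\kappa$-Lipschitzian. Let $0<\rho<2\eta/\kappa^2$ and $\tau=1-\sqrt{1-\rho(2\eta-\rho\kappa^2)}$. Then $I-t\rho F$ is $(1-t\tau)$-Lipschitzian for $t\in[0,1]$.*

*Proof.* (i) Expanding the square shows that $I-\mu_1B_1$ and $I-\mu_2B_2$ satisfy (2.1) with constants $2\alpha/\mu_1-1$ and $2\beta/\mu_2-1$. Add the inequalities for the four factors of $G$ and use $\|\sum_{i=1}^4a_i\|^2\le4\sum_{i=1}^4\|a_i\|^2$.

(ii) For $t=1$, expand the square. Then write $I-t\rho F=(1-t)I+t(I-\rho F)$. □

The next lemma selects our subsequence. It is a discrete, one-sided analogue of the fluctuation lemma for differential equations [6].

**Lemma 2.4.** *Let $\{\Gamma_n\}$ be a bounded real sequence with upper limit $L$, and let $\alpha_n>0$ with $\sum\alpha_n=\infty$. There are indices $n_k\ge k$ such that*
$$\Gamma_{n_k+1}\to L\qquad\text{and}\qquad\Gamma_{n_k+1}-\Gamma_{n_k}\ge-\alpha_{n_k}/k.$$

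*Proof.* Fix $k$ and put $\Phi_n=\Gamma_n+\frac1k\sum_{j<n}\alpha_j$. Since $\Phi_n\to\infty$, there is $m>k$ with $\Phi_m>\Phi_k$ and $\Gamma_m>L-1/k$. Let $n_k+1$ maximize $\Phi$ on $\{k,\dots,m\}$, so that $n_k\ge k$. Then $\Phi_{n_k+1}\ge\Phi_{n_k}$ is the required inequality, and $\Phi_{n_k+1}\ge\Phi_m$ gives $\Gamma_{n_k+1}\ge\Gamma_m>L-1/k$. □

## 3. Main Results

The standing conditions are as follows.

**(C1)** $A:H\to H$ is pseudomonotone and is continuous at each point of $C$. Its restriction to $C$ is uniformly continuous, and $\|Az\|\le\liminf\|Av_n\|$ whenever $v_n\in C$ and $v_n\rightharpoonup z$.

**(C2)** $G,F,\rho,\tau$ are as in Lemma 2.3, and $f:C\to H$ is $\delta$-Lipschitzian with $\delta<\tau$.

**(C3)** $S:C\to C$ is asymptotically nonexpansive with sequence $\{\theta_n\}$. The $S_n:C\to C$, $n\ge1$, are pseudocontractions with a common Lipschitz constant. They converge pointwise to a mapping $\tilde S$ with $\mathrm{Fix}(\tilde S)=\bigcap_n\mathrm{Fix}(S_n)$.

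**(C4)** $\Omega:=\mathrm{Fix}(S)\cap\mathrm{Fix}(\tilde S)\cap\mathrm{Fix}(G)\cap\mathrm{VI}(C,A)\ne\emptyset$.

**(C5)** The parameters $\alpha_n,\sigma_n\in(0,1]$ and $\beta_n\in[0,1]$ satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\theta_n/\alpha_n\to0$, $\limsup\sigma_n<1$ and $0<\liminf\beta_n\le\limsup\beta_n<1$.

These are the conditions of [2], without its summability requirement on $S_n-S_{n+1}$. In [2], the map $A:H\to H$ is described as pseudomonotone and uniformly continuous on $C$. The proof there, at (3.8), uses pseudomonotonicity and continuity with perturbed points that need not lie in $C$. Condition (C1) makes this explicit, and Example 3.1 shows that the theorem is false if either property is confined to $A|_C$.

**Algorithm 3.1** ([2]).

*Initial step.* Fix $\nu>0$, $\ell\in(0,1)$, $\lambda\in(0,1/\nu)$ and $x_1\in C$.

*Step 1.* Solve $u_n=\sigma_nx_n+(1-\sigma_n)S_nu_n$. Put $y_n=P_C(u_n-\lambda Au_n)$ and $e_n=u_n-y_n$.

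*Step 2.* Put $\tau_n=\ell^j$ and $t_n=u_n-\tau_ne_n$, where $j\ge0$ is the least integer with
$$2\langle Au_n-A(u_n-\ell^je_n),e_n\rangle\le\nu\|e_n\|^2.\tag{3.1}$$

*Step 3.* Put $z_n=P_{C_n}u_n$, where $C_n=\{u\in C:2\lambda\langle At_n,u_n-u\rangle\ge\tau_n\|e_n\|^2\}$.

*Step 4.* Put $w_n=Gz_n$, $q_n=(I-\alpha_n\rho F)S^nw_n+\alpha_nf(x_n)$ and
$$x_{n+1}=\beta_nx_n+(1-\beta_n)P_Cq_n.$$

We measure the passage from $x_n$ to $w_n$ by
$$D_n=\|x_n-u_n\|^2+\|u_n-z_n\|^2+\|z_n-w_n\|^2.$$

**Lemma 3.1.** *The algorithm is well defined. For $p\in\Omega$, with $c$ from Lemma 2.3(i),*
$$\|z_n-p\|\le\|u_n-p\|\le\|x_n-p\|,\qquad\|w_n-p\|^2+cD_n\le\|x_n-p\|^2.\tag{3.2}$$

*Proof.* Let $Tu=\sigma_nx_n+(1-\sigma_n)S_nu$. Then $I-T$ is Lipschitzian and $\sigma_n$-strongly monotone. By Lemma 2.3(ii), $(1-r)I+rT:C\to C$ is a contraction for small $r>0$, so $u_n$ exists and is unique. The line search stays in $C$. It stops at once if $e_n=0$, and by continuity otherwise.

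Fact (a) gives $\lambda\langle Au_n,e_n\rangle\ge\|e_n\|^2$. Also $\langle At_n,t_n-p\rangle\ge0$ by pseudomonotonicity. With (3.1), these give
$$2\lambda\langle At_n,u_n-p\rangle\ge2\lambda\tau_n\langle At_n,e_n\rangle\ge(2-\lambda\nu)\tau_n\|e_n\|^2\ge\tau_n\|e_n\|^2.$$
Thus the closed convex set $C_n$ contains $p$, and $z_n$ exists. Step 1 can be written as
$$\sigma_n(x_n-u_n)=(1-\sigma_n)(u_n-S_nu_n),\tag{3.3}$$
so $\langle x_n-u_n,u_n-p\rangle\ge0$ by monotonicity of $I-S_n$. This inequality, fact (b) and Lemma 2.3(i) yield, respectively,
$$\begin{aligned}\|u_n-p\|^2+\|x_n-u_n\|^2&\le\|x_n-p\|^2,\\ \|z_n-p\|^2+\|u_n-z_n\|^2&\le\|u_n-p\|^2,\\ \|w_n-p\|^2+c\|z_n-w_n\|^2&\le\|z_n-p\|^2.\end{aligned}$$
These inequalities and their sum give (3.2). □

**Lemma 3.2.** *If $x_n\rightharpoonup z$, $D_n\to0$ and $x_n-Sx_n\to0$ along a subsequence, then $z\in\Omega$.*

*Proof.* We work along that subsequence. We have $z\in C$, $u_n\rightharpoonup z$ and $z_n\rightharpoonup z$, and Lemma 2.2 gives $Sz=z$. By (3.3), $u_n-S_nu_n\to0$. Hence, for $y\in C$,
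$$\langle y-\tilde Sy,y-z\rangle=\lim\langle y-S_ny,y-u_n\rangle\ge\lim\langle u_n-S_nu_n,y-u_n\rangle=0.$$
The pointwise limit $\tilde S$ is a Lipschitzian pseudocontraction, so $\tilde Sz=z$ by Lemma 2.1. The same argument with $G,z_n$ in place of $S_n,u_n$ gives $Gz=z$.

It remains to treat $A$. Being uniformly continuous on the convex set $C$, it is bounded on bounded subsets of $C$ (subdivide segments). So $Au_n$, $y_n$ and $At_n$ are bounded, and $z_n\in C_n$ gives
$$\tau_n\|e_n\|^2\le2\lambda\|At_n\|\|u_n-z_n\|\to0.$$
Given $\epsilon>0$, choose $r>0$ such that $\|Au-Av\|\le\nu\epsilon/2$ for $u,v\in C$ with $\|u-v\|\le r$. If $\|e_n\|\ge\epsilon$, then (3.1) holds as soon as $\ell^j\|e_n\|\le r$. So $\tau_n=1$ or $\tau_n\|e_n\|>\ell r$, whence $\tau_n\|e_n\|^2\ge\epsilon\min\{\epsilon,\ell r\}$. This can happen only finitely often, so $e_n\to0$.

If $Az=0$, then $z\in\mathrm{VI}(C,A)$. Otherwise $\liminf\|Au_n\|>0$ by (C1), and we perturb the test point as in [2, 14]. For $y\in C$, fact (a) gives
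$$\langle Au_n,u_n-y\rangle\le\xi_n:=\langle Au_n,e_n\rangle+\lambda^{-1}\langle e_n,y_n-y\rangle\to0.$$
For large $n$ put $d_n=\xi_nAu_n/\|Au_n\|^2$. Then $d_n\to0$ and $\langle Au_n,y+d_n-u_n\rangle\ge0$, so $\langle A(y+d_n),y+d_n-u_n\rangle\ge0$. In the limit $\langle Ay,y-z\rangle\ge0$, and Lemma 2.1 gives $z\in\mathrm{VI}(C,A)$. □

**Theorem 3.1.** *Under (C1)–(C5), the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to the unique $x^*\in\Omega$ such that*
$$\langle(\rho F-f)x^*,y-x^*\rangle\ge0\qquad\forall y\in\Omega.\tag{3.4}$$

*Proof.* By Lemmas 2.1–2.3, $\Omega$ is closed and convex, and $P_\Omega(I-\rho F+f)$ is a contraction of $\Omega$ with constant $1-\tau+\delta$. By (a), its fixed point $x^*$ is the unique solution of (3.4). Put
$$\Gamma_n=\|x_n-x^*\|^2,\qquad b=(f-\rho F)x^*,\qquad\gamma=(\tau-\delta)/2.$$
We consider only $n$ so large that $\theta_n\le\gamma\alpha_n$ and $\beta_n$ lies in a fixed compact subinterval of $(0,1)$.

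**Claim 1.** *The sequence $\{x_n\}$ is bounded, and*
$$\Gamma_{n+1}-\Gamma_n\le\alpha_n(1-\beta_n)\big[2\langle b,q_n-x^*\rangle-\gamma\Gamma_n\big].\tag{3.5}$$

By Lemma 2.3(ii) and (3.2),
$$\begin{aligned}\|q_n-x^*-\alpha_nb\|&\le(1-\alpha_n\tau)\|S^nw_n-x^*\|+\alpha_n\delta\|x_n-x^*\|\\&\le(1-\gamma\alpha_n)\|x_n-x^*\|.\end{aligned}$$
So $\|q_n-x^*\|$, and therefore $\|x_{n+1}-x^*\|$, is at most $\max\{\|x_n-x^*\|,\|b\|/\gamma\}$. Boundedness follows by induction. Squaring the displayed estimate gives
$$\|q_n-x^*\|^2\le(1-\gamma\alpha_n)\Gamma_n+2\alpha_n\langle b,q_n-x^*\rangle.$$
Inserting this in $\Gamma_{n+1}\le\beta_n\Gamma_n+(1-\beta_n)\|q_n-x^*\|^2$ proves (3.5).

**Claim 2.** *Let $R_n=D_n+\|x_n-S^nw_n\|^2$. There is $c'>0$ such that*
$$\Gamma_{n+1}+c'R_n\le\Gamma_n+o(1).\tag{3.6}$$

The points $S^nw_n$ lie in $C$ and are bounded. Hence $\|P_Cq_n-S^nw_n\|\le\|q_n-S^nw_n\|=O(\alpha_n)$, and
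$$x_{n+1}=\beta_nx_n+(1-\beta_n)S^nw_n+o(1).\tag{3.7}$$
By (3.2), $\|S^nw_n-x^*\|^2\le\Gamma_n-cD_n+o(1)$. The claim follows, because (c) now gives
$$\Gamma_{n+1}\le\Gamma_n-(1-\beta_n)\big[cD_n+\beta_n\|x_n-S^nw_n\|^2\big]+o(1).$$

**Claim 3.** *The number $L=\limsup\Gamma_n$ is zero.*

Since $\Gamma_n\le L+o(1)$, inequality (3.6) shows that, for any indices $m_k\to\infty$,
$$\Gamma_{m_k+1}\to L\quad\Longrightarrow\quad\Gamma_{m_k}\to L\ \text{ and }\ R_{m_k}\to0.$$
Take $n_k$ from Lemma 2.4. Apply this implication first to $m_k=n_k$ and then to $m_k=n_k-1$. Along $n=n_k$ we obtain $\Gamma_n\to L$, $R_n\to0$ and $R_{n-1}\to0$, and then $x_n-x_{n-1}\to0$ by (3.7).

Thus $w_n$, $S^nw_n$, $q_n$, $w_{n-1}$ and $S^{n-1}w_{n-1}$ all differ from $x_n$ by $o(1)$. The powers of $S$ have a common Lipschitz constant, so the same is true of $S^nx_n$ and $S^{n-1}x_n$. Therefore
$$\|x_n-Sx_n\|\le\|x_n-S^nx_n\|+(1+\theta_1)\|S^{n-1}x_n-x_n\|\to0\qquad(n=n_k).$$
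Let $z$ be the weak limit of a subsequence of $\{x_{n_k}\}$. Then $z\in\Omega$ by Lemma 3.2. By (3.5) and the choice of $n_k$,
$$\gamma\Gamma_{n_k}\le2\langle b,q_{n_k}-x^*\rangle+\frac1{k(1-\beta_{n_k})}.$$
Passing to the limit along that subsequence and using (3.4), we get $\gamma L\le2\langle b,z-x^*\rangle\le0$. Hence $x_n\to x^*$. □

The same argument covers [2, Theorems 3.2–3.4].

**Theorem 3.2.** *Under (C1)–(C5), the conclusion of Theorem 3.1 remains true after either or both of the following changes in Step 4:*

(i) *$\beta_nx_n$ and $f(x_n)$ are replaced by $\beta_nu_n$ and $f(z_n)$;*

(ii) *$S$ is nonexpansive and $S^n$ is replaced by $S$.*

*Proof.* Under (i), Claim 1 persists by the first part of (3.2). In (3.7) and the display after it, $u_n$ replaces $x_n$. Since $\|x_n-u_n\|^2\le D_n$, we still obtain (3.6), with a smaller $c'$, and $R_{n-1}\to0$ still forces $x_n-x_{n-1}\to0$. Under (ii), Claims 1 and 2 hold with $Sw_n$ in place of $S^nw_n$, and $R_n\to0$ gives $x_n-Sx_n\to0$ directly. The rest is unchanged. □

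The following example plays no part in the proofs. Its only purpose is to justify the formulation of (C1). It weakens a skew operator until the viscosity term competes with it; a related effect appears in [12, Example 5.2].

**Example 3.1.** *If in (C1) either pseudomonotonicity or continuity is required only of $A|_C$, then $\{x_n\}$ may have no strongly convergent subsequence, even when $S=S_n=I$.*

*The data.* Regard $E=L^2([-1,1];\mathbb C)$ as a real Hilbert space. The operator $(Kv)(\omega)=i\omega v(\omega)$ is skew and injective, $\|K\|\le1$, and $U_s=\exp(-sK)$ is a unitary group. The unit vector $a(\omega)=\sqrt{1-|\omega|}$ satisfies
$$\psi(s):=\langle a,U_sa\rangle=2(1-\cos s)/s^2\ge0,\qquad\psi(0)=1.$$
By the Riemann–Lebesgue lemma, $U_sa\rightharpoonup0$ as $s\to\infty$.

Let $H=E\times\mathbb R$, and let $C$ be the closed ball of radius $2$ about $0$ in $E=E\times\{0\}$. Take $S=S_n=F=I$, $f\equiv a$, $B_i=0$, and let $F_i$ be the normal cone operator of $C$, so that $G=I$ on $C$. Take $\rho=\lambda=1$ and $\beta_n=\sigma_n=\nu=\ell=\frac12$. For a uniformly continuous $g:C\to(0,1]$, to be chosen below, put
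$$Ax=\Big(g(x)Kx,\ \sqrt{4-\|g(x)Kx\|^2}\Big)\qquad(x\in C).$$
On $C$ this map is uniformly continuous, pseudomonotone and of constant norm, and $\Omega=\{0\}$. The extension $A\circ P_C$ is uniformly continuous on $H$. The extension by $I-P_C$ outside $C$ is pseudomonotone on $H$, because $I-P_C$ is monotone and $\langle v-P_Cv,v-u\rangle>0$ for $v\notin C$, $u\in C$. Both extensions produce the same iterates.

*The orbit.* Suppose that $0<\|x_n\|<1$ and that $g$ has the same value $g_n$ at $x_n$ and at $x_n-g_nKx_n$. Then $\tau_n=1$, and
$$y_n=x_n-g_nKx_n,\quad z_n=x_n-\frac{g_n\|Kx_n\|^2}{2\|Ky_n\|^2}Ky_n,\quad x_{n+1}=\frac{x_n+(1-\alpha_n)z_n+\alpha_na}2,\tag{3.8}$$
with $\|z_n\|\le\|x_n\|$ and $\|x_{n+1}\|<1$. We first define an orbit by (3.8), starting from $x_1=a/2$, and afterwards fit $g$ to it.

Split the positive integers into consecutive intervals $I_1,I_1',I_2,I_2',\dots$ with $\sum_{I_k}1/n\to2$ and $\sum_{I_k'}1/n\to\infty$. Choose $(\alpha_n,g_n)\in(0,1]^2$ within $n^{-2}$ of $(1/n,0)$ on $I_k$, and within $n^{-2}$ of $(0,1/n)$ on $I_k'$. Then (C5) holds. Since $Kx_n\ne0$ and $z_n\ne a$, avoiding finitely many values of $g_n$ and then of $\alpha_n$ keeps the points $0,x_1,y_1,x_2,y_2,\dots$ distinct.

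From (3.8) and $\|Ky_n\|^2=\|Kx_n\|^2+g_n^2\|K^2x_n\|^2$ we get
$$x_{n+1}=(1-\tfrac{\alpha_n}2)U_{g_n/4}x_n+\tfrac{\alpha_n}2a+O(n^{-2}).$$
Put $s_n=\frac14\sum_{j<n}g_j$. For a given $k$, let $m=\min I_k$ and $\phi_n=\langle x_n,U_{s_n-s_m}a\rangle$. Then $\phi_m\ge-1$ and
$$\phi_{n+1}=(1-\tfrac{\alpha_n}2)\phi_n+\tfrac{\alpha_n}2\psi(s_{n+1}-s_m)+O(n^{-2}).$$
As $k\to\infty$, the product of the factors $1-\alpha_n/2$ tends to $1/e$ over $I_k$ and to $1$ over $I_k'$. Moreover, $\psi(s_{n+1}-s_m)\to1$ uniformly on $I_k$. So $\phi_n\ge1-2/e-o(1)$ at $n=\min I_k'$. Since $\psi\ge0$, it follows that
$$\phi_n\ge(1-2/e)/e-o(1)\qquad\text{uniformly for }n\in I_{k+1}\cup I_{k+1}'.$$
For these $n$ we have $s_n-s_m\to\infty$. Hence there is a weakly null sequence $\{a_n\}$ with $\liminf\langle x_n,a_n\rangle>0$, and $\{x_n\}$ has no strongly convergent subsequence.

*The function $g$.* Since $x_n-y_n\to0$, the set $X=\{x_n,y_n:n\ge1\}$ has no accumulation point. For $d\in X$ let $r_d=\operatorname{dist}(d,X\setminus\{d\})>0$, and define
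$$g(x)=\min\Big\{1,\ \operatorname{dist}(x,X)+\sup_n\max_{d\in\{x_n,y_n\}}g_n\big(1-\|x-d\|/r_d\big)^+\Big\}.$$
This function is positive, and $g(x_n)=g(y_n)=g_n$. Because $g_n\to0$, it is a uniform limit of Lipschitz functions, hence uniformly continuous. With this $g$, Algorithm 3.1 generates the orbit above. □
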